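# A Restarted Conjugate Gradient Method with Armijo Line Search and Newton-Order Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Shi-Guo family of conjugate gradient methods, which joins the Polak-Ribière-Polyak (PRP) and Liu-Storey formulas. We combine it with restarts and with an Armijo line search that aims at orthogonality of successive gradients. No Lipschitz constant is used. If the objective is bounded below and has a Lipschitz gradient, every member of the family converges globally. Suppose that the Hessian is also Lipschitz and that the restart period is long enough. Then the PRP member reaches a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations in every fixed dimension, without convexity. This is the order of the cubically regularized Newton method. The restart period and the constant are exponential in the number of distinct Hessian eigenvalues, but do not otherwise depend on the dimension. For $\nu$-Hölder Hessians the same method needs $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ iterations, and this exponent is sharp for the method.

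**Mathematics Subject Classification:** 90C30, 90C60, 65K05

**Keywords:** Unconstrained optimization, conjugate gradient method, Armijo line search, global convergence, worst-case complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and possibly nonconvex, with gradient $g$. The problem is
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$
We write $g_k=g(x_k)$ and $\gamma_k=\|g_k\|^2$, and use the Euclidean and spectral norms. A conjugate gradient method for (1) sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$
with $d_k=-g_k$ at the start and at any restart. Shi and Guo [1] introduced the SG family
$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{(1-u)\|g_{k-1}\|^2-u\,g_{k-1}^Td_{k-1}},\qquad u\in[0,1]. \tag{3}$$
Its endpoints are the PRP formula ($u=0$) and the Liu-Storey formula ($u=1$).

Sun and Liu [2, Theorem 1] proved $\|g_k\|\to0$ for this family under H1 and H2 below. Their Armijo search needs the Lipschitz constant of $g$. As in the earlier PRP method of Grippo and Lucidi [3], it restricts the steps so that $d_k$ stays comparable with $-g_k$. Such arguments give the steepest descent bound of $O(\varepsilon^{-2})$ iterations for reaching $\|g_k\|\le\varepsilon$. The later published bounds known to us for nonlinear conjugate gradient methods on general nonconvex functions, such as [4, 5], are no better in order. Cohen's $n$-step quadratic convergence theorem [6] describes faster behavior, but only near a minimizer with a positive definite Hessian.

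Other methods do better when the Hessian is Lipschitz. Restarted momentum methods need $O(\varepsilon^{-7/4})$ gradients [7], and adaptive step sizes alone achieve this up to a logarithmic factor [8]. This order is optimal for deterministic first-order methods in unrestricted dimension [9]. Cubic regularization of Newton's method has order $\varepsilon^{-3/2}$ [10], and order $\varepsilon^{-(2+\nu)/(1+\nu)}$ for $\nu$-Hölder Hessians [11]. Finite difference versions [12] and Newton-CG [13] also need $O(\varepsilon^{-3/2})$ outer iterations. All of [10–13] solve a model problem in which the Hessian is held fixed.

We show that the recurrence (2)–(3) itself, with restarts and a suitable Armijo search, has the Newton order in every fixed dimension. The assumptions are as follows.

**H1:** $f$ is bounded below on $L_0=\{x: f(x)\le f(x_0)\}$. We put $F=f(x_0)-\inf f$.

**H2:** $g$ is Lipschitz with constant $L$ on an open convex set $B\supseteq L_0$.

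**H3:** H2 holds with $B=\mathbb R^n$, $f$ is twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ on $\mathbb R^n$, where $\nu\in(0,1]$.

**H4:** For each $x\in L_0$, the matrix $\nabla^2f(x)$ is within distance $\ell$ of a symmetric matrix with at most $r$ distinct eigenvalues.

H4 is no restriction, since it always holds with $r=n$ and $\ell=0$. It allows better constants when the spectrum is clustered.

Theorem 1 recovers the conclusion of [2] for the restarted method, for every $u$, under H1 and H2 and without knowledge of $L$. This part is routine. The main result is Theorem 2. Under H1 and H3, and with a restart period of at least $(4n+5)3^n$, it gives the bound $O(\varepsilon^{-(2+\nu)/(1+\nu)})$. It covers $u=0$, and also values of $u$ that are reduced as the gradient becomes small. We do not prove this rate for a fixed $u>0$. Theorem 3 shows that the exponent cannot be improved for the method.

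The difficulty is that the Hessian changes along the iterates and may be indefinite or singular. We therefore need a form of finite termination that survives perturbations, with constants independent of the sizes and signs of the eigenvalues. Lemma 3 provides it. The lemma builds on the theory of perturbed Lanczos recurrences of Greenbaum [14] and Paige [15], and uses the isometry that Chen [16] obtains by iterating Paige's augmentation. Those analyses work with a uniform bound on the local errors. Here the local errors are multiplied by gradient ratios that can be arbitrarily large. The new ingredients are a triangular correction that absorbs these ratios and the resulting count of misplaced Ritz values.

## 2 Restarted SG Method

At iteration $k$ put $\psi(\alpha)=g(x_k+\alpha d_k)^Tg_k$. Call $\alpha>0$ *admissible* if $\psi(\alpha)\ge0$ and the Armijo inequality
$$f(x_k+\alpha d_k)\le f(x_k)+\mu\alpha g_k^Td_k \tag{4}$$
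holds. The method is the following.

**Step 1** Choose $\mu\in(0,1/6]$, $\omega>0$, an integer $K\ge2$ and a point $x_0$. Set $k:=0$.

**Step 2** If $g_k=0$, stop. Otherwise begin a *cycle* by setting
$$d_k=-g_k,\qquad m=\min_{i\le k}\|g_i\|,\qquad \zeta=\frac{\min\{1,m/\omega\}}{100K}.$$

**Step 3** Start from the trial step $1$. Keep doubling it if $1$ is admissible, and keep halving it otherwise, until a pair $a$, $b=2a$ is found with $a$ admissible and $b$ not admissible. Then, while $\psi(a)>\zeta m^2$ and $\psi(b)<0$, test $(a+b)/2$. It replaces $a$ if it is admissible, and replaces $b$ otherwise. Set $\alpha_k=a$, $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$.

**Step 4** Choose $u=u_k\in[0,1]$ and compute $d_k$ from (2)–(3). If the cycle has made fewer than $K$ steps and
$$g_k^Tg_{k-1}\le\zeta m^2,\qquad \tfrac14m^2\le\gamma_k\le\omega m,\qquad |g_k^Td_k+\gamma_k|\le\tfrac14\gamma_k, \tag{5}$$
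go to Step 3. Otherwise go to Step 2.

**Remark 1.** The method stores a fixed number of vectors and uses none of $L,M,\nu,\ell,\varepsilon$. Every direction used in Step 3 satisfies $g_k^Td_k\le-\frac34\gamma_k$. Testing $g_k^Tg_{k-1}$ to decide on a restart goes back to Powell [17]. Here the line search also drives this quantity toward zero.

**Lemma 1.** Under H1 and H2, Step 3 is finite and
$$\frac{3\gamma_k}{8L\|d_k\|^2}\le\alpha_k\le\frac{4F}{3\mu\gamma_k}. \tag{6}$$
On exit, either $0\le g_{k+1}^Tg_k\le\zeta m^2$, or some $b\in(\alpha_k,2\alpha_k]$ has $\psi(b)\ge0$ and violates (4).

**Proof.** Every admissible step satisfies the upper bound in (6), by (4).

Let $\alpha\le3\gamma_k/(4L\|d_k\|^2)$. As long as the segment from $x_k$ to $x_k+\alpha d_k$ lies in $B$, H2 gives
$$f(x_k+\alpha d_k)\le f(x_k)+\alpha g_k^Td_k+\tfrac38\alpha\gamma_k\le f(x_k)+\tfrac12\alpha g_k^Td_k .$$
Since $L_0$ is closed and $B\supseteq L_0$ is open, the segment cannot leave $B$ in this range of $\alpha$. Also $\|d_k\|\ge\frac34\|g_k\|$, so $\psi(\alpha)\ge\gamma_k-L\alpha\|d_k\|\|g_k\|\ge0$. All these steps are therefore admissible. Hence a pair $a,b$ is found, and $a\ge b/2$ gives the lower bound in (6).

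The bisection ends because $\psi$ is continuous and $\zeta m^2>0$. The last assertion is its exit condition. ∎

The next two lemmas are linear algebra. Let $A$ be a symmetric matrix. Consider vectors $h_0,\dots,h_s$ with $w_k=\|h_k\|\ge\sigma>0$, and positive numbers $\Delta_0,\dots,\Delta_{s-1}$ with sum $\Delta$. Put $p_{-1}=0$ and $p_k=-\sum_{j\le k}h_j/w_j^2$. Suppose that
$$h_{k+1}^Th_k=0,\qquad h_{k+1}-h_k=\Delta_k(Ap_k+\xi_k),\qquad\|\xi_k\|\le\delta\qquad(0\le k<s). \tag{7}$$
For $\delta=0$ this is the linear conjugate gradient method.

**Lemma 2.** If (7) holds with $s\le K$, then for $0\le k\le s$,
$$|p_{k-1}^TAp_k|\le2K\delta/\sigma,\qquad|h_k^Tp_{k-1}|\le3K\delta\Delta/\sigma .$$

**Proof.** Put $c_k=p_{k-1}^TAp_k$, so that $c_0=0$. Take the inner product of the recurrence in (7) with
$$h_k/w_k^2+h_{k+1}/w_{k+1}^2=p_{k-1}-p_{k+1}.$$
The left side vanishes. Thus $|c_{k+1}-c_k|\le2\delta/\sigma$, which proves the first bound. Next,
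$$h_{k+1}^Tp_k=h_{k+1}^Tp_{k-1}=h_k^Tp_{k-1}+\Delta_k(c_k+\xi_k^Tp_{k-1}).$$
Since $\|p_{k-1}\|\le K/\sigma$, summation gives the second bound. ∎

**Lemma 3.** Let $A$ have at most $r$ distinct eigenvalues, and let (7) hold with $s=K\ge(4r+5)3^r$. Then
$$\delta\Delta\ge\frac{\sigma}{3\cdot10^5K^4}.$$

**Proof.** For $c>0$, replacing $(h_k,\Delta_k,A,\xi_k)$ by $(h_k/\sigma,\ c\Delta_k/\sigma^2,\ A/c,\ \sigma\xi_k/c)$ preserves (7) and the ratio $\delta\Delta/\sigma$. So we may take $\sigma=1$ and $\Delta=1/(3K)$. Suppose, for a contradiction, that $\delta\le10^{-5}K^{-3}$.

*(a) A tridiagonal matrix.* Choose $\Delta_K>0$ so that $\sum_{k=0}^K\Delta_k=1/(K+1)$. Index $\mathbb R^{K+1}$ by $0,\dots,K$, with unit vectors $e_k$ and all-ones vector $\mathbf 1$. Define a symmetric matrix $\Lambda$ by
$$x^T\Lambda x=\sum_{k=0}^K\frac{(x_k-x_{k+1})^2}{\Delta_k},\qquad x_{K+1}=0,$$
and put $W=\operatorname{diag}(w_k)$ and $T=W\Lambda W$. The Cauchy-Schwarz inequality gives $x_i^2\le x^T\Lambda x/(K+1)$ for each $i$. Hence
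$$T\succeq W^2\succeq I,\qquad(\Lambda^{-1})_{00}\le\frac1{K+1},\qquad\Lambda\mathbf 1=\frac{e_K}{\Delta_K}. \tag{8}$$

Let $Q$ have columns $q_k=h_k/w_k$, and let $\mathcal X=\{x:x_K=0\}$. From $q_k=w_k(p_{k-1}-p_k)$ and (7),
$$AQx=QTx+\Phi Wx\qquad(x\in\mathcal X). \tag{9}$$
Here $\Phi$ has columns $\phi_k=\xi_k-\xi_{k-1}$ for $k<K$, with $\xi_{-1}=0$, and its last column is zero. Thus $\|\phi_k\|\le2\delta$ and $\|\Phi\|\le2\delta\sqrt K$.

Write $Q^TQ=I+U+U^T$ with $U$ strictly upper triangular. By (7), $U_{ij}=0$ unless $j\ge i+2$. So $TU-UT$ is strictly upper triangular and $TU^T-U^TT$ is strictly lower triangular. Computing $q_i^TAq_j=q_j^TAq_i$ from (9) for $i<j<K$ gives
$$(TU-UT)x=(YW-WY')x\qquad(x\in\mathcal X). \tag{10}$$
Here $Y_{ij}=q_i^T\phi_j$ and $Y'_{ij}=\phi_i^Tq_j$ for $i<j<K$, and all other entries are zero. Every entry has modulus at most $2\delta$, and $\|Y\|\le2\delta K$.

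*(b) A triangular correction.* There is no upper bound on $W$, so we must remove the term $WY'$. Fix $\theta\ge1$ and put
$$|x|=\|Tx\|+\theta\|x\|,\qquad\rho=\delta K/\sqrt\theta\le10^{-5}K^{-2}.$$
By (8), $\|Wx\|\le(\|x\|\|Tx\|)^{1/2}\le|x|/(2\sqrt\theta)$.

For $1\le j<K$, let the subscript $[j]$ denote the leading block of order $j$. Let $y$ consist of the first $j$ entries of column $j$ of $Y'$, and solve
$$(T_{[j]}+\theta I)z=W_{[j]}y .$$
Then $\|W_{[j]}z\|^2+\theta\|z\|^2\le y^TW_{[j]}z$, so $\|z\|\le\|y\|/(2\sqrt\theta)\le\delta\sqrt{K/\theta}$. Pad $z$ with zeros and make it column $j$ of a matrix $Z$ whose columns $0$ and $K$ are zero. Then $Z$ is strictly upper triangular, $\|Z\|\le\rho$, and
$$(T+\theta I)Z=WY'-DW, \tag{11}$$
where $D$ is diagonal, $D_{00}=D_{KK}=0$ and $D_{jj}=w_{j-1}Z_{j-1,j}/\Delta_{j-1}$.

To bound $D_{jj}$, put $\Gamma=\Lambda_{[j]}+\theta W_{[j]}^{-2}$, so that $D_{jj}=y^T\Gamma^{-1}e_{j-1}/\Delta_{j-1}$. The matrix $\Gamma$ is positive definite with nonpositive off-diagonal entries, so $\Gamma^{-1}$ is entrywise nonnegative. Moreover $\Gamma\mathbf 1\ge e_{j-1}/\Delta_{j-1}$ entrywise. The entries of $\Gamma^{-1}e_{j-1}/\Delta_{j-1}$ therefore lie in $[0,1]$, and $|D_{jj}|\le2\delta K$.

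Set $\tilde U=U+Z$. By (10) and (11),
$$\|(T\tilde U-UT)x\|=\|(Y-D)Wx-\theta Zx\|\le3\rho|x|\qquad(x\in\mathcal X). \tag{12}$$

*(c) An isometry.* Put
$$R=(I+U)^{-1},\quad S=I-R=UR,\quad\tilde R=(I+\tilde U)^{-1},\quad\tilde S=I-\tilde R .$$
The identity $Q^TQ+U^TU=(I+U)^T(I+U)$ gives $\|QRx\|^2+\|Sx\|^2=\|x\|^2$. Since $S^{K+1}=0$, the map
$$Jx=(QRS^jx)_{j=0}^K$$
is an isometry. This is the construction of [15, 16], and it does not depend on $\theta$. Let $\hat A$ be block diagonal with $K+1$ copies of $A$, and let $\eta=10^{-3}$. We claim that for every $\theta\ge1$ and $x\in\mathcal X$ there is a vector $X$ with
$$\|X-Jx\|\le\frac{\eta}{\sqrt\theta}\|x\|,\qquad\|\hat AX-JTx\|\le\frac\eta{\sqrt\theta}\big(\|Tx\|+\theta\|x\|\big). \tag{13}$$

Since $x^T(I+U)x\ge\frac12\|x\|^2$, we have $\|R\|\le2$, $\|\tilde R\|\le3$ and $\|\tilde S-S\|=\|\tilde R-R\|\le6\rho$. The triangular matrices $\tilde R$ and $\tilde S$ map $\mathcal X$ into itself. Applying (12) to $\tilde Rx$ gives $\|T\tilde Rx-RTx\|\le6\rho|\tilde Rx|$. Hence $|\tilde Rx|\le3|x|+6\rho|\tilde Rx|$, and so
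$$|\tilde Rx|\le4|x|,\qquad\|T\tilde Sx-STx\|=\|T\tilde Rx-RTx\|\le24\rho|x| .$$
In particular $|\tilde Sx|\le(1+30\rho)|x|$ and $\|\tilde Sx\|\le(1+6\rho)\|x\|$.

For $j\le K$, the vectors $x^{(j)}=\tilde S^jx$ therefore satisfy $|x^{(j)}|\le2|x|$ and $\|x^{(j)}\|\le2\|x\|$. Since $\|S\|\le1$, induction gives
$$\|x^{(j)}-S^jx\|\le12j\rho\|x\|,\qquad\|Tx^{(j)}-S^jTx\|\le48j\rho|x| .$$

Take $X=(Q\tilde Rx^{(j)})_{j=0}^K$. As $\|Q\|\le\sqrt{K+1}\le K$ and $\|QR\|\le1$, each block of $X-Jx$ has norm at most $24K\rho\|x\|$. By (9), block $j$ of $\hat AX-JTx$ is
$$\Phi W\tilde Rx^{(j)}+Q(T\tilde R-RT)x^{(j)}+QR(Tx^{(j)}-S^jTx).$$
Its norm is at most $(8+48K+48K)\rho|x|\le100K\rho|x|$. There are $K+1\le K^2$ blocks and $100K^2\rho\le\eta/\sqrt\theta$, so (13) follows.

*(d) Location of the eigenvalues of $T$.* These eigenvalues are at least $1$. They are simple, because $T$ is tridiagonal with nonzero off-diagonal entries. Let $\Sigma$ be the set of moduli of the eigenvalues of $A$. Call an eigenvalue $t$ of $T$ *exceptional* if $|\sqrt t-\sqrt\lambda|>1/10$ for all $\lambda\in\Sigma$. We show that each component of $(0,\infty)\setminus\Sigma$ contains at most four exceptional eigenvalues.

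First let $t<t'$ be two exceptional eigenvalues in one component. Put $\theta=(t+t')/2$ and $\tau=(t'-t)/2$. The distance from $\theta$ to the spectrum of $A$ is at least $\tau+\sqrt t/10$, and this number is at most $\theta$. The two eigenvectors span a plane that contains a unit vector $x\in\mathcal X$. For this vector $\|(T-\theta I)x\|=\tau$ and $\|Tx\|\le2\theta$. By (13),
$$\tau+\frac{\sqrt t}{10}-\eta\sqrt\theta\le\|(\hat A-\theta I)X\|\le\tau+4\eta\sqrt\theta .$$
Thus $\sqrt t\le50\eta\sqrt\theta$, which gives $t'\ge400t$.

Now suppose that $t_1<\dots<t_5$ are exceptional and lie in one component. Then $t_2,t_3,t_4\in[400t_1,t_5/400]$. Let $\mathcal V$ be the span of their three eigenvectors, and let $\mathcal V_0=\mathcal V\cap\mathcal X$. Both $\mathcal V_0$ and $T\mathcal V_0$ are subspaces of $\mathcal V$ of dimension at least two. So there are $v,x\in\mathcal V_0$ with $v=Tx$ and $\|v\|=1$. They satisfy $\|Tv\|\le t_5/400$ and $\|x\|\le1/(400t_1)$.

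Let $P$ be the spectral projector of $\hat A$ for the eigenvalues of modulus less than $t_1$. All other eigenvalues have modulus greater than $t_5$. Apply (13) with $\theta=1$, first to $v$ and then to $x$. This gives
$$\|(I-P)Jv\|\le\eta+\frac{1+2\eta}{400},\qquad\|PJv\|=\|PJTx\|\le2\eta+\frac{1+\eta}{400},$$
which contradicts $\|Jv\|=1$. There are at most $r+1$ components, so the number $N_0$ of exceptional eigenvalues is at most $4r+4$.

*(e) A polynomial.* Divide the other eigenvalues of $T$ into at most $r$ nonempty groups, so that square roots within a group differ by at most $1/5$. Pick one eigenvalue from each group, and order these as $\vartheta_1<\vartheta_2<\cdots$. Put $l_i=2N_{i-1}+1$ and $N_i=N_{i-1}+l_i$, and define
$$\pi(t)=\prod_{t'\text{ exceptional}}\Big(1-\frac t{t'}\Big)\prod_i\Big(1-\frac t{\vartheta_i}\Big)^{l_i}.$$
Since $N_i+\frac12=3^i(N_0+\frac12)$, the degree of $\pi$ is at most $K$.

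Let $t$ belong to group $i$. Then $\sqrt t\le1.2\sqrt{\vartheta_i}$ and
$$|1-t/\vartheta_i|\le0.44/\sqrt{\vartheta_i}<1/\sqrt t .$$
The factors with root $\vartheta_j$, $j>i$, have modulus at most $1$. Each of the remaining $N_{i-1}$ linear factors has modulus at most $t$. Hence
$$\sqrt t\,|\pi(t)|<t^{1/2+N_{i-1}-l_i/2}=1.$$
Since $\pi$ vanishes at the exceptional eigenvalues, $\|T^{1/2}\pi(T)\|<1$.

Finally, let $z=W^{-1}\mathbf 1$. By (8), $Tz$ is a multiple of $e_K$, while $T^je_0\in\mathcal X$ for $j<K$. Therefore $z^T\pi(T)e_0=z^Te_0=1/w_0$. But $\|z\|\le\sqrt{K+1}$, and (8) gives $\|T^{-1/2}e_0\|\le1/(w_0\sqrt{K+1})$. Thus
$$\frac1{w_0}\le\|z\|\,\|T^{1/2}\pi(T)\|\,\|T^{-1/2}e_0\|<\frac1{w_0},$$
a contradiction. ∎

We now return to the method. As in [7, 8], we compare $f$ over one cycle with a quadratic and show that the cycle either reduces the gradient or reduces $f$ substantially. A quotient with zero denominator is read as $+\infty$.

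**Lemma 4.** Assume H1, H3 and H4. Let $K\ge(4r+5)3^r$, and let $u_k\le\zeta$ in Step 4. Consider a cycle whose final gradient $g$ satisfies $m^2/4\le\|g\|^2\le\omega m$. This cycle reduces $f$ by at least
$$c\mu\min\left\{\Big(\frac{m^{2+\nu}}{K^6M}\Big)^{\frac1{1+\nu}},\ \frac{m^2}{K^5\ell},\ \frac{\omega m}{K^5L}\right\},$$
where $c>0$ is an absolute constant.

**Proof.** In this proof all constants, including those in $O(\cdot)$, are absolute. Number the points of the cycle $x_0,\dots,x_s$, where $1\le s\le K$. Let $d_s$ denote the direction computed in Step 4 before the restart. Put
$$\sigma=m/2,\qquad v_k=d_k/\gamma_k,\qquad\Delta_k=\alpha_k\gamma_k,\qquad\Delta=\sum_{k<s}\Delta_k .$$
Then $\|g_k\|\ge\sigma$ for $k\le s$, and $x_{k+1}=x_k+\Delta_kv_k$. By (4), the cycle reduces $f$ by at least $\frac34\mu\Delta$.

Let $s'=s$ if $g_s^Tg_{s-1}\le\zeta m^2$, and $s'=s-1$ otherwise. For $1\le k\le s'$ we have $0\le g_k^Tg_{k-1}\le4\zeta\sigma^2$. The denominator in (3) differs from $\gamma_{k-1}$ by at most $\zeta\gamma_{k-1}/4$. Hence
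$$v_k=-g_k/\gamma_k+(1+\kappa_k)v_{k-1},\qquad|\kappa_k|\le5\zeta . \tag{14}$$
This also holds for $k=0$, with $v_{-1}=0$ and $\kappa_0=0$. Since $K\zeta\le1/100$, a product of at most $K$ factors $1+\kappa_j$ is within $6K\zeta$ of $1$. Thus
$$\|v_k\|\le2K/\sigma\qquad(k\le s'). \tag{15}$$
Near orthogonality of successive gradients also gives
$$\|g_k\|+\|g_{k+1}\|\le2\|g_{k+1}-g_k\|\le4KL\Delta_k/\sigma\qquad(k<s'). \tag{16}$$

We next restore exact orthogonality. Put $h_0=g_0$. For $1\le k\le s'$, project $g_k$ onto $h_{k-1}^\perp$ and rescale the result to length $\|g_k\|$; call this vector $h_k$. The angle between $h_k$ and $g_k$ exceeds the previous such angle by at most $\arcsin(4\zeta)\le5\zeta$. So it stays at most $5K\zeta\le1/20$, and the projection is never zero. With $p_k$ as in (7),
$$\|h_k-g_k\|\le5K\zeta\|g_k\|,\qquad\|p_k-v_k\|=O(K^2\zeta/\sigma). \tag{17}$$

By H4 there is a symmetric $A$ with at most $r$ distinct eigenvalues and $\|A-\nabla^2f(x_0)\|\le\ell$. We may assume $\|A\|\le2L$, since $A=0$ will do if $\ell>L$. Put
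$$E=\ell+4KM(\Delta/\sigma)^\nu+KL\zeta .$$
By (15), the points $x_k+tv_k$ with $k<s$ and $0\le t\le2\Delta_k$ lie within $4K\Delta/\sigma$ of $x_0$. At all these points $\|\nabla^2f-A\|\le E$. Together with (15)–(17), this gives
$$\Big\|\frac{h_{k+1}-h_k}{\Delta_k}-Ap_k\Big\|\le\frac{20K^2L\zeta}\sigma+\frac{2KE}\sigma+2L\|v_k-p_k\|=O(KE/\sigma)$$
for $k<s'$. So (7) holds for $s'$ steps with $\delta=O(KE/\sigma)$.

We claim that
$$E\Delta\ge c'\sigma^2/K^5 \tag{18}$$
for an absolute constant $c'>0$. There are three cases.

*Case 1: $s'=s=K$.* Then (18) follows from Lemma 3.

*Case 2: $s'=s<K$.* The cycle ended because the last test in (5) failed. By (14), $|(1+\kappa_s)g_s^Tv_{s-1}|>1/4$. On the other hand, (16), (17) and Lemma 2 give
$$|g_s^Tv_{s-1}|\le|h_s^Tp_{s-1}|+O(K^2\zeta\|g_s\|/\sigma)=O(K^2E\Delta/\sigma^2).$$
This implies (18).

*Case 3: $s'=s-1$.* Put $k=s-1$. Let $b$ be the rejected step from Lemma 1, and let $t=b\gamma_k\le2\Delta_k$. From $\psi(b)\ge0$ we obtain
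$$-t\,g_k^TAv_k/\gamma_k\le1+O(KE\Delta/\sigma^2).$$
Lemma 2 and (17) give $|v_{k-1}^TAv_k|=O(K^2E/\sigma^2)$. Hence, by (14),
$$t\,v_k^TAv_k\le1+O(K^2E\Delta/\sigma^2).$$
Since (4) fails at $b$, Taylor's formula yields
$$0<(1-\mu)g_k^Tv_k+\frac t2\big(v_k^TAv_k+E\|v_k\|^2\big)\le-\frac58+\frac12+O(K^2E\Delta/\sigma^2).$$
This again implies (18).

One of the three terms of $E$ is at least $E/3$. Substitute it in (18), use $K\zeta\le\sigma/\omega$, and solve for $\Delta$. The stated bound follows. ∎

## 3 Global Convergence and Complexity

Let $k(\varepsilon)$ be the first index $k$ with $\|g_k\|\le\varepsilon$.

**Theorem 1.** Assume H1 and H2, and let the $u_k\in[0,1]$ be arbitrary. Then the method either stops at a stationary point or satisfies
$$\lim_{k\to\infty}\|g_k\|=0 .$$
Moreover $k(\varepsilon)\le8KLF/(3\mu\varepsilon^2)$.

**Proof.** If a cycle begins at $x_k$, then (4) and (6) give
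$$f(x_k)-f(x_{k+1})\ge\frac{3\mu}{8L}\gamma_k . \tag{19}$$
A cycle has at most $K$ steps, so the bound on $k(\varepsilon)$ follows.

If the sequence is infinite, (19) shows that the gradients at the starts of cycles tend to zero. Hence $m\to0$. Every other iterate satisfies $\gamma_k\le\omega m$, by (5). ∎

**Theorem 2.** Assume H1, H3 and H4. Let $K\ge(4r+5)3^r$, and let $u_k\le\zeta$ in Step 4; in particular, the PRP choice $u_k=0$ is allowed. There is an absolute constant $C$ such that, for $0<\varepsilon<\|g_0\|$,
$$k(\varepsilon)\le\frac{CKF}\mu\left[\frac{(K^6M)^{1/(1+\nu)}}{\varepsilon^{(2+\nu)/(1+\nu)}}+\frac{K^5\ell}{\varepsilon^2}+\frac{K^5L}{\omega\varepsilon}\right]+K\log_2\frac{2\|g_0\|}\varepsilon . \tag{20}$$
Thus, for these $u_k$ and $K=(4n+5)3^n$, H1 and H3 alone give
$$k(\varepsilon)=O\big(\varepsilon^{-(2+\nu)/(1+\nu)}\big).$$
For a Lipschitz Hessian this is $O(\varepsilon^{-3/2})$, that is, $\min_{i\le k}\|g_i\|=O(k^{-2/3})$.

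**Proof.** Every cycle begun before the index $k(\varepsilon)$ has $m>\varepsilon$. We count these cycles according to their final gradient $g$.

If $\|g\|<m/2$, the value of $m$ is at least halved. This happens at most $\log_2(2\|g_0\|/\varepsilon)$ times.

If $\|g\|^2>\omega m$, then by (19) the first step of the next cycle reduces $f$ by at least $3\mu\omega\varepsilon/(8L)$. This happens at most $8LF/(3\mu\omega\varepsilon)$ times.

Lemma 4 applies to each remaining cycle, and the total reduction of $f$ is at most $F$. Adding the three counts and multiplying by $K$ proves (20). The last assertions follow by taking $r=n$ and $\ell=0$. ∎

**Remark 2.** For $\nu=1$ and $\ell=0$, the leading term of (20) is $CK^4F\sqrt M\,\varepsilon^{-3/2}/\mu$. As for cubic regularization, it does not involve $L$.

The dimension enters only through $r$. For example, if $f(x)=\varphi(Vx)+\lambda\|x\|^2$ and $V$ has $j$ rows, then H4 holds with $r=j+1$ and $\ell=0$ for every $n$. The lower bound of [9] shows that some dependence on $r$ is necessary. We do not claim that it must be exponential.

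**Remark 3.** Under the assumptions of Theorem 2, each line search before the index $k(\varepsilon)$ uses $O(\log(1/\varepsilon))$ evaluations of $f$ and $g$, with a constant depending on $K,L,F,\mu,\omega$.

Indeed, $\varepsilon^2<\gamma_k\le2LF$, and the derivation of (15) gives $\|d_k\|\le4K\gamma_k/\varepsilon$ for every direction used. So (6) gives $|\log\alpha_k|=O(\log(1/\varepsilon))$, which bounds the number of doublings or halvings. The bisection continues only while $L(b-a)\|d_k\|\|g_k\|>\zeta m^2$, and $\zeta m^2\ge\varepsilon^2\min\{1,\varepsilon/\omega\}/(100K)$.

In fixed dimension, with a Lipschitz Hessian, the total number of evaluations is therefore $O(\varepsilon^{-3/2}\log(1/\varepsilon))$.

## 4 A Worst-Case Example

The exponent in Theorem 2 is attained already for $n=1$. Like the slow examples of Cartis, Gould and Toint [18], our function is built around a prescribed sequence of iterates.

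**Theorem 3.** Fix the parameters of the method and $\nu\in(0,1]$. For every sufficiently small $\varepsilon>0$ there is an $f\in C^\infty(\mathbb R)$ satisfying H1 and H3, with $L,M,F$ bounded by a constant depending only on $\mu$, such that the method started at $x_0=0$ has
$$k(\varepsilon)\ge\varepsilon^{-(2+\nu)/(1+\nu)}.$$

**Proof.** Put $N=\lceil\varepsilon^{-(2+\nu)/(1+\nu)}\rceil$, $q=1+1/N$ and $w_k=2\varepsilon q^k$. For small $\varepsilon$ we have $q\le1+\mu/4$, and $w_k\le6\varepsilon$ for $k\le N+1$. Choose a power of two $\alpha\ge1$ such that $h=\alpha w_0$ lies in $[\varepsilon^{1/(1+\nu)},2\varepsilon^{1/(1+\nu)}]$. Put $x_{k+1}=x_k+\alpha w_k$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac12]$, equals $0$ on $[\frac32,\infty)$, and has $\int_0^\infty\chi=1$. Let
$$\varphi(t)=\chi(2t/\mu)+q\,\chi\big(2q(1-t)/\mu\big),\qquad0\le t\le1 .$$
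Then $\varphi=1$ near $0$ and $\varphi=q$ on $[1/q,1]$. Also $\varphi$ is nonincreasing on $[0,\frac12]$, with $\int_0^{1/2}\varphi=\mu/2$ and $\int_0^1\varphi=\mu$. Define
$$f'(x_k+t\alpha w_k)=-w_k\varphi(t)\qquad(0\le t\le1,\ 0\le k\le N).$$
Extend $f'$ by $-w_0\chi(-x/h)$ for $x\le0$, and by $-w_{N+1}\chi((x-x_{N+1})/h)$ for $x\ge x_{N+1}$.

The pieces of $f'$ are constant and equal near each junction, so $f$ is smooth. With constants depending only on $\mu$, we have $|f''|=O(\varepsilon/h)$ and $|f'''|=O(\varepsilon/h^2)$. Hence $L=O(1)$, $M=O(\varepsilon/h^{1+\nu})=O(1)$ and $F=O(N\varepsilon h)=O(1)$.

Suppose that a cycle begins at $x_k$ with $k<N$. Since $f'\le0$, we have $\psi\ge0$, and no bisection takes place. For $t\le1$, the trial step $t\alpha$ satisfies (4) exactly when $\int_0^t\varphi\ge\mu t$. This holds for $t\le\frac12$ by concavity, and it holds for $t=1$. The trial step $2\alpha$ reduces $f$ by
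$$\alpha w_k^2\big[\mu+q^2(\mu-(q-1))\big]<2\mu\alpha w_k^2,$$
where the inequality follows from $\mu(q+1)<q^2$. So this step is rejected, and the method moves to $x_{k+1}$.

There the first test in (5) fails, because $w_kw_{k+1}>m^2$, and a new cycle begins. By induction, $|g_k|=w_k>\varepsilon$ for all $k\le N$. ∎
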